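# An exact criterion for deterministic funnel recovery in input-constrained linear single-input single-output systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Input-constrained funnel controllers widen the performance funnel while the actuator saturates. We ask when one deterministic controller can always restore the prescribed funnel without knowing the plant. We consider linear single-input single-output minimum phase plants of known relative degree and unknown order, with no poles in the open right half-plane. Initial states are arbitrary, and references and input disturbances may use any fraction less than one of the available input. Suppose the frequencies of multiple nonzero imaginary poles are only known to lie in a Borel set $\Omega$. We prove that such a controller exists if and only if $\Omega$ contains no uniformly perfect set. Otherwise no deterministic controller can even guarantee a bounded output. The criterion holds for a set of full measure and fails for the Cantor set. Our controller uses error derivatives and unbounded memory, and we give no bound on the recovery time.

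## 1. Introduction

This paper addresses a question left open by the input-constrained funnel controllers of Berger (2024, 2025). Once saturation has widened the funnel, can a controller that does not know the plant be sure to get the prescribed funnel back? We treat systems

$$\dot x=Ax+B(u+d),\qquad y=Cx,\qquad |u(t)|\le 1, \tag{1}$$

with scalar $u,y$ and a bounded measurable disturbance $d$. The matrices, the state dimension, $x(0)$ and $d$ are unknown. The input bound is normalized to one.

For relative degree $r$ and a reference $y_{\rm ref}\in W^{r,\infty}$, the controller of Berger (2025) applies $u=\operatorname{sat}(v)$, where

$$\begin{aligned}
e_1&=e=y-y_{\rm ref}, & e_{i+1}&=\dot e_i+k_ie_i\quad(1\le i<r),\\
v&=N\Big(\frac1{1-e_r^2/\psi^2}\Big)e_r, & \kappa(v)&=|v-\operatorname{sat}(v)|,\\
\dot\psi&=-\alpha\psi+\beta+\psi\,\frac{\kappa(v)}{|e_r|}, & \psi(0)&=\psi^0 .
\end{aligned}\tag{2}$$

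Here $\alpha,\beta>0$ and $k_i>\alpha$, and $N:\mathbb R_{\ge0}\to\mathbb R$ is a surjection, which we take locally Lipschitz. The value $\psi^0>\max\{\beta/\alpha,|e_r(0)|\}$ is chosen as a function of $e_r(0)$. Until saturation occurs, $\psi$ equals the desired boundary $\psi_{\rm des}(t)=\beta/\alpha+(\psi^0-\beta/\alpha)e^{-\alpha t}$. Afterwards $\psi$ may diverge, even for a single integrator (Section 4).

Existing boundedness results for funnel and prescribed performance control are of two kinds. Some require an input bound that is large relative to plant data and initial state (Hopfe et al., 2010; Berger, 2024, Thm. 3.2; Dong et al., 2026). Others obtain global statements by assuming that bounded inputs give bounded states (Trakas and Bechlioulis, 2024; Ni et al., 2026). Berger (2025) points out that his benchmark already violates this assumption.

For a known stabilizable plant, global stabilization by bounded inputs is possible exactly when no pole lies in the open right half-plane (Sussmann et al., 1994). Adaptive designs exist for stable plants (Miller and Davison, 1993; Kárason and Annaswamy, 1994), for plants with one integrator (Chaoui et al., 2001), and for poles in the closed left half-plane (Suárez and Lozano, 2001). To our knowledge, no necessary and sufficient condition on the plant uncertainty is known when the reference and disturbance may use nearly all of the input.

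Theorem 3.1 gives such a condition for the classes defined below. It is an exact limit of feedback in the spirit of Xie and Guo (2000). The mechanism is as follows. An oscillation of a multiple pole that takes time $T$ to stop reveals its frequency up to an error $K/T$. Stopping it against a strong disturbance requires an error below $c/T$, with $c$ much smaller than $K$. The missing accuracy has to be guessed, and a wrong guess lets $T$ grow by a constant factor. This is a variant of the absolute game of McMullen (2010).

The main difficulty on the positive side is that several frequencies need never be guessed correctly at the same scale. We therefore capture the modes one at a time, while the others may be arbitrarily large.

*Nomenclature.* We write $D=\mathrm d/\mathrm dt$, and $\operatorname{sat}$ is the projection onto $[-1,1]$. Polynomial differential equations hold in the sense of distributions, and upper limits of measurable functions ignore null sets. A nonzero polynomial is *Hurwitz* if all its roots have negative real part. A nonempty compact set $E\subset\mathbb R$ is *uniformly perfect* if there are $c,h_0>0$ such that

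$$\forall\,\omega\in E\ \ \forall\,h\in(0,h_0]\ \ \exists\,\omega'\in E:\quad ch\le|\omega-\omega'|\le h .$$

*System class.* Let $a(s)=\det(sI-A)$ and $b(s)=C\operatorname{adj}(sI-A)B$.

**Definition 1.1.** For $r\in\mathbb N$ and $\Omega\subset(0,\infty)$, system (1) belongs to $\mathcal P_r(\Omega)$ if

- $b$ is Hurwitz and $\deg a-\deg b=r$;
- $a$ has no root with positive real part;
- every multiple root $\mathrm i\omega$ of $a$ with $\omega>0$ satisfies $\omega\in\Omega$.

The order, the sign of the gain, the number of integrators and the simple imaginary poles are unrestricted. Since $b$ is Hurwitz, $(C,A)$ is detectable, so $x$ is bounded whenever $y$ is. The second condition cannot be dropped, because an exponentially unstable mode diverges from large initial states under every admissible input.

Let $u_{\rm ref}$ solve $b(D)u_{\rm ref}=a(D)y_{\rm ref}$. It is bounded and unique up to an exponentially decaying term, and

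$$a(D)e=b(D)(u+w),\qquad w:=d-u_{\rm ref}. \tag{3}$$

Exact tracking needs $u=-w$ up to such a term. We call $(y_{\rm ref},d)$ *strictly feasible* if $\limsup_{t\to\infty}|w(t)|<1$. The margin is unknown and may be arbitrarily small.

*Control objective.* A *controller* is a deterministic map from error signals $e\in W^{r,\infty}_{\rm loc}$ to measurable inputs with $|u|\le1$. It must be causal: $u|_{[0,t]}$ depends only on $(e,\dots,e^{(r-1)})|_{[0,t]}$. It must also be well posed: for each system in the class, every closed-loop solution on $[0,t]$, $t\ge0$, extends to $\mathbb R_{\ge0}$.

A controller *recovers the funnel* if every closed-loop solution has the following properties, with $\psi$ and $v$ defined by (2).

- **(R1)** $u=\operatorname{sat}(v)$ until the first time at which $|v|\ge1$.
- **(R2)** $|e_r|<\psi$ on $\mathbb R_{\ge0}$, and $x$ and $\psi$ are bounded.
- **(R3)** From some finite time on, $\kappa(v)=0$ and $|e_r|<\psi_{\rm des}$.

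By (R3), $\psi-\psi_{\rm des}$ eventually decays like $e^{-\alpha t}$.

## 2. Controller structure

After the first saturation, the controller tries hypotheses from a countable list and keeps each until the data contradict it. This outer scheme is classical (Mårtensson, 1985; Safonov and Tsao, 1997). The work lies in handling a single hypothesis, which still leaves a continuum of frequencies.

Throughout this section, $\Omega$ is a Borel set with no uniformly perfect subset, and $e$ satisfies (3) for a system in $\mathcal P_r(\Omega)$.

*Guessing a frequency.* We use Martin's theorem (1975): in a two-player game with alternating moves from a countable set and a Borel winning condition, one player has a winning strategy. The link between such games and uniformly perfect sets is known, see Badziahin et al. (2018). We prove the version we need.

**Lemma 2.1.** Let $\Gamma>1$ and $0<c<K$. There are maps $G_k:\mathbb Q^k\to\mathbb Q$ with the following property. If $\omega\in\Omega$ and $p_k\in\mathbb Q$ satisfy $|p_k-\omega|\le K\Gamma^{-k}$ for all large $k$, then $|G_k(p_1,\dots,p_k)-\omega|<c\Gamma^{-k}$ for infinitely many $k$.

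*Proof.* In round $k$, player I chooses $p_k\in\mathbb Q$ and then player II chooses $g_k\in\mathbb Q$. Player I wins if $p_k$ converges to some $\omega\in\Omega$ and, for all large $k$,

$$|p_k-\omega|\le K\Gamma^{-k},\qquad |g_k-\omega|\ge c\Gamma^{-k}. \tag{4}$$

This condition is Borel, and a winning strategy of II provides the maps $G_k$. Suppose instead that I has a winning strategy. It assigns an outcome $\omega(g)\in\Omega$ to each $g\in\mathbb Q^{\mathbb N}$, where $\mathbb Q$ carries the discrete topology.

Let $F_m$ be the set of $g$ for which (4) holds for all $k\ge m$. If $g,g'\in F_m$ agree before round $k\ge m$, then $|\omega(g)-\omega(g')|\le2K\Gamma^{-k}$. Hence $\omega(\cdot)$ is uniformly continuous on $F_m$, and passing to the limit in (4) shows that $F_m$ is closed. By Baire's theorem, for some $m$ the set $F_m$ contains all continuations of one sequence $g_1,\dots,g_m$. Their outcomes lie in a bounded interval $J$.

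For $k>m$, choose a finite set $Q_k\subset\mathbb Q$ such that every point of $J$ is within $c\Gamma^{-k}/2$ of $Q_k$. The outcomes of the continuations with $g_k\in Q_k$ form a compact set $E\subset\Omega$. Given $\omega=\omega(g)\in E$ and $k>m$, replace $g_k$ by a point of $Q_k$ within $c\Gamma^{-k}/2$ of $\omega$. By (4), the new outcome $\omega'\in E$ satisfies $c\Gamma^{-k}/2\le|\omega-\omega'|\le2K\Gamma^{-k}$. So $E$ is uniformly perfect, a contradiction. $\Box$

*The size of a mode.* For a controllable pair $(A_0,B_0)$ with imaginary spectrum and $\tau>0$, put

$$P_\tau=\Big(\int_0^\infty e^{-\tau s}e^{-A_0s}B_0B_0^\top e^{-A_0^\top s}\,\mathrm ds\Big)^{-1}.$$

Then (Zhou et al., 2008)

$$A_0^\top P_\tau+P_\tau A_0=P_\tau B_0B_0^\top P_\tau-\tau P_\tau,\qquad \lim_{\tau\to0}P_\tau=0. \tag{5}$$

On $\mathbb C^\nu$ let $S\xi=(0,\xi_1,\dots,\xi_{\nu-1})^\top$, $\mathbf e=(1,0,\dots,0)^\top$ and $(\tau\circ\xi)_m=\tau^m\xi_m$. The next lemma gives a complex version of the controllability function of Korobov (1979).

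**Lemma 2.2.** For $\delta'>0$ there are constants $c,K>0$ and smooth functions $V>0$ and $h$ on $\mathbb C^\nu\setminus\{0\}$, with $h$ real on real vectors, such that for $\tau>0$ and $s\in\mathbb R$

$$V(e^{\mathrm is}\,\tau\circ\xi)=\tau V(\xi),\qquad h(e^{\mathrm is}\,\tau\circ\xi)=e^{\mathrm is}h(\xi).$$

Moreover, along $\dot\xi=(\mathrm i\omega+S)\xi+g\mathbf e$ with $\omega\in\mathbb R$ and $g(t)\in[-2,2]$,

$$|\dot V|\le K,\qquad \dot V\le-c+\delta'|h|+g\operatorname{Re}h .$$

*Proof.* Let $P=P_1$ for the pair $(S,\mathbf e)$, and let $\Delta=\operatorname{diag}(1,\dots,\nu)$. Comparing entries shows that $\Delta P^{-1}+P^{-1}\Delta$ is the integral defining $P^{-1}$ with the additional weight $1+s$. Hence $\Delta P+P\Delta>0$.

For $\theta>0$, the equations $\zeta^*P\zeta=\theta^2$ and $\zeta=V^{-1}\circ\xi$ therefore define a unique smooth $V(\xi)$. Differentiating them and using (5) gives

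$$\zeta^*(\Delta P+P\Delta)\zeta\;\dot V=|\mathbf e^\top P\zeta|^2-\theta^2+2g\operatorname{Re}(\mathbf e^\top P\zeta).$$

Take $h=2\mathbf e^\top P\zeta/\zeta^*(\Delta P+P\Delta)\zeta$, with $\theta$ so small that $|\mathbf e^\top P\zeta|\le2\delta'$. $\Box$

We set $V(0)=0$ and $h(0)=0$. By homogeneity, $h$ is bounded and $V(\xi)$ is comparable to $\max_m|\xi_m|^{1/m}$.

*Hypotheses.* A *structure* consists of three items.

1. A rational margin $\delta\in(0,1)$.
2. Multiplicities $n_1,\dots,n_q$ for frequency vectors $0\le\omega_1<\dots<\omega_q$, together with the choice whether $\omega_1=0$ or $\omega_1>0$. The polynomial $\chi_\omega$ is the product of the factors $(s^2+\omega_j^2)^{n_j}$, with $s^{n_1}$ as first factor if $\omega_1=0$. For $q=0$ we set $\chi_\omega=s+1$. Let $n=\deg\chi_\omega$.
3. Hurwitz polynomials $\hat a,\hat b$ with rational coefficients and $\deg\hat a-\deg\hat b=r-n$.

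There are countably many structures. Mode $j$ is called *ambiguous* if $n_j\ge2$ and $\omega_j>0$.

Given a structure, solve $\hat b(D)\tilde z=e$ with zero initial values at time $0$, and put $z=\hat a(D)\tilde z$. Then $z\in W^{n,\infty}_{\rm loc}$, and $Z=(z,\dots,z^{(n-1)})^\top$ is available to the controller. The transfer function from $z$ to $e_r$ is a polynomial of degree $n-1$ plus a stable strictly proper part. So there is $\varepsilon_1>0$, depending only on the structure and the parameters of (2), such that

$$\limsup\|Z\|\le\varepsilon_1\ \Longrightarrow\ \limsup|e_r|<\varepsilon_0:=\min\Big\{\frac\beta{2\alpha},\frac1{1+\max_{[1,4/3]}|N|}\Big\}. \tag{6}$$

A *hypothesis* is a structure together with a small compact box $\mathcal B$ around a frequency vector $\omega^\circ$. If it is tried from time $t_0$ on, the consistent frequencies form the decreasing family of compact sets

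$$\Sigma_t=\{\omega\in\mathcal B:\ |\chi_\omega(D)z-u|\le1-\delta\ \text{ a.e. on }[t_0,t]\},\qquad \Sigma_\infty=\bigcap_t\Sigma_t .$$

We first fix a box around $\omega^\circ$ of diameter at most one, whose coordinate ranges are disjoint and, for positive frequencies, avoid zero. The box $\mathcal B$ will be a subset of it. Unless stated otherwise, the constants $c,K$ and those in $O(\cdot)$ depend only on the structure and this first box. By linear independence there is $c_0>0$ with

$$\int_0^1\Big|\sum_j\operatorname{Re}(H_je^{\mathrm i\omega_js})\Big|\,\mathrm ds\ge c_0\sum_j|H_j| \tag{7}$$

for all $H_j\in\mathbb C$, where $H_1$ is real if $\omega_1=0$.

Define the modal coordinates

$$\xi_{j,m}(t;\omega)=\Big[\frac{\chi_\omega(s)}{(s-\mathrm i\omega_j)^m}\Big](D)\,z(t),\qquad 1\le m\le n_j .$$

They are linear functions of $Z(t)$, and by partial fractions they determine $Z(t)$. They satisfy $\dot\xi_j=(\mathrm i\omega_j+S)\xi_j+(\chi_\omega(D)z)\,\mathbf e$. Let $V_j(t;\omega)=V(\xi_j(t;\omega))$, with $V$ from Lemma 2.2 for $\nu=n_j$ and $\delta'=c_0\delta$.

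The next lemma compares two explanations of the same data. Its estimates for one mode do not involve the sizes of the other modes.

**Lemma 2.3.** Let $\omega\in\Sigma_\infty$ and fix $j$. For $t\ge t_0+1$ and $\omega'\in\Sigma_t$, write $\nu=n_j$, $\eta=\omega_j'-\omega_j$, $\xi=\xi_j(t;\omega)$ and $\xi'=\xi_j(t;\omega')$.

**(a)** If $T\ge\max\{1,V(\xi)\}$, then for $1\le m\le\nu$

$$|\xi_m'-\xi_m|\le K+KT^m\big(\|\omega'-\omega\|+(1+|\eta|T)^{\nu-1}-1\big).$$

**(b)** There is $K_1\ge1$, depending only on the structure and the first box, such that for all sufficiently large $t$ and all $\omega'\in\Sigma_t$

$$|\eta|\,(1+V(\xi))\le K_1,\qquad V(\xi')\le K_1(1+V(\xi)).$$

**(c)** Suppose that $\nu\ge2$ and that $\mathrm i\omega_j$ is not a multiple root of $a$. If $\omega'$ minimizes $|\xi_{j,\nu-1}(t;\cdot)|$ over $\Sigma_t$, then $|\eta|V(\xi)^2$ is bounded in $t$. This bound may depend on the plant and its signals.

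*Proof.* (a) Let $Y$ solve $\chi_\omega(D)Y=0$ with the same $n$ initial values as $z$ at time $t$. On $[t-1,t]$ the difference $z-Y$ is $O(1)$ in $W^{n,\infty}$. Since $\omega'\in\Sigma_t$, it follows that $\chi_{\omega'}(D)Y=O(1)$ there.

Write $Y=\sum_\lambda Y_\lambda$, where $\lambda$ runs over the roots of $\chi_\omega$ and $Y_\lambda(s)$ is a combination of the functions $(s-t)^ke^{\lambda(s-t)}$. These functions are uniformly linearly independent on $[t-1,t]$. Hence every $\chi_{\omega'}(D)Y_\lambda$ has coefficients $O(1)$. For $\lambda\ne\mathrm i\omega_j$, the operator $D-\mathrm i\omega_j'$ has a uniformly bounded inverse on the $\lambda$-component. Such a $Y_\lambda$ therefore contributes $O(1)$ to $\xi_m'$.

Now let $\lambda=\mathrm i\omega_j$, and write $\chi_\omega=(s-\lambda)^\nu\pi$ and $\chi_{\omega'}=(s-\mathrm i\omega_j')^\nu\tilde\pi$. Let $U(s)$ be the Taylor polynomial of order $\nu-1$ of $(\tilde\pi/\pi)(\lambda+s)$. Then $U-1$ has coefficients $O(\|\omega'-\omega\|)$, and $|U(0)|\ge c$. We have $\tilde\pi(D)Y_\lambda=U(D-\lambda)\pi(D)Y_\lambda$ and $(D-\lambda)^k\pi(D)Y_\lambda(t)=(S^k\xi)_\nu$. Thus

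$$\xi_m'=\big(U(S)(S-\mathrm i\eta)^{\nu-m}\xi\big)_\nu+O(1). \tag{8}$$

Expanding (8) and using $|\xi_k|\le KT^k$ proves (a).

(b) Let $\eta\ne0$ and $L=1/|\eta|\ge1$. Suppose first that $L\le t-t_0-1$. Apply (8) with $m=\nu$ at every time $s\in[t-L,t]$, and use variation of constants for both coordinate vectors. This gives

$$P(s)-e^{\mathrm i\eta(s-t)}\tilde P(s)=O(L^\nu),$$

where $P(s)=(e^{S(s-t)}U(S)\xi)_\nu$ and $\tilde P(s)=(e^{S(s-t)}\xi')_\nu$ are polynomials of degree less than $\nu$.

Substitute $s=t+L\sigma$. The functions $\sigma^k$ and $\sigma^ke^{\pm\mathrm i\sigma}$ are linearly independent on $[-1,0]$, so $L^kP^{(k)}(t)=O(L^\nu)$. This means $(U(S)\xi)_m=O(L^m)$. Since $U(S)^{-1}$ is lower triangular and bounded, $\xi_m=O(L^m)$. Hence $1+V(\xi)\le KL$.

If $L>t-t_0-1$, the same inequality holds for all large $t$, because $|\dot V|\le K$. This proves the first estimate. The second follows from (a) with $T=1+V(\xi)$.

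(c) By (3), $(\hat ba)(D)z=(\hat ab)(D)(u+w)$. On $(t-1,t)$ we therefore have

$$(\hat ba)(D)Y=(\hat ab)(D)(u+w)-(\hat ba)(D)(z-Y).$$

The right side is bounded, uniformly in $t$, in a fixed negative Sobolev norm. The left side lies in the finite-dimensional space $\ker\chi_\omega(D)$, so its coefficients are bounded.

The polynomial $\hat ba$ vanishes to order at most one at $\lambda=\mathrm i\omega_j$. Hence $(D-\lambda)Y_\lambda$ has bounded coefficients, and $\xi_1,\dots,\xi_{\nu-1}$ are bounded. By minimality, so is $\xi'_{\nu-1}$. Now (8) with $m=\nu-1$ shows that $\eta\xi_\nu$ is bounded. The claim follows, since $V(\xi)^2$ is at most a constant times $1+|\xi_\nu|$. $\Box$

*Terminal feedback.* On bounded sets we use a low-and-high gain law as in Saberi et al. (1996).

**Lemma 2.4.** For $q\ge1$ and $R>0$ there are a row vector $F$ and a neighbourhood of $\omega^\circ$ with the following property. If $\omega$ lies in this neighbourhood, $\|Z(t_1)\|\le R$, and $|\chi_\omega(D)z+\operatorname{sat}(FZ)|\le1-\delta$ for $t\ge t_1$, then $\limsup\|Z\|\le\varepsilon_1$.

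*Proof.* Let $(A_0,B_0)$ be the companion pair of $\chi_{\omega^\circ}$. Put $W=Z^\top P_\tau Z$ and $\sigma=B_0^\top P_\tau Z$. By (5), for small $\tau$ the set $\{W\le1\}$ contains the ball of radius $R$, and $|\sigma|\le\delta$ on this set. Take $FZ=k\sigma$. On $\{W\le1\}$ and for $\omega$ near $\omega^\circ$,

$$\dot W\le-\tfrac\tau2W+\sigma^2-2\delta|\sigma|+\tfrac2k\le-\tfrac\tau2W+\tfrac2k .$$

A large $k$ proves the claim. $\Box$

*The trial of a hypothesis.* For $q\ge1$, the design parameters are chosen in this order:

1. $\gamma\in(0,\frac12]$, $\varepsilon$ with $1/\varepsilon\in\mathbb N$, and $R$, as in Step 1 of the proof of Theorem 3.1;
2. $F$ from Lemma 2.4, and $\mathcal B$ of diameter at most $\varepsilon^2$ inside the neighbourhood given there;
3. $\Lambda=2K_1$, and the maps $G_k$ from Lemma 2.1 for $\Gamma=\Lambda^2$, $c=\varepsilon/2$ and $K=K_1^2\Lambda+1$.

Let $\varphi(s)=\min\{1,\max\{0,s-1\}\}$ and $H(\xi)=\varphi(\varepsilon V(\xi))h(\xi)$. Each ambiguous mode has a level $\ell_j$, initially $0$, its own list of estimates $p_1,p_2,\dots$, and an interval $I_j$. For the other modes, $I_j=\mathbb R$.

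The trial applies $u=0$ on $[t_0,t_0+1)$. At each sampling instant $t\in t_0+1+\varepsilon\mathbb N_0$ it proceeds as follows.

> **(T1)** If $\Sigma_t=\emptyset$, stop the trial.
>
> **(T2)** If $\|Z(t)\|\le R$, apply $u=-\operatorname{sat}(FZ)$ for the rest of the trial and execute only (T1) from now on.
>
> **(T3)** For each ambiguous $j$, in increasing order:
>
> - Let $\ell_j$ be the least $\ell\ge1$ with $\max_{\omega\in\Sigma_s}V_j(s;\omega)\le\Lambda^\ell$ at all sampling instants $s\le t$.
> - If $\ell_j$ has grown, choose a minimizer $\omega'$ of $|\xi_{j,n_j-1}(t;\cdot)|$ over $\Sigma_t$. For every level $\ell$ newly reached or passed, record $p_\ell\in\mathbb Q$ with $|p_\ell-\omega_j'|\le\Lambda^{-2\ell}$. Let $I_j$ be the closed interval of length $\varepsilon\Lambda^{-\ell_j}$ centred at $p_{\ell_j}$ if $\ell_j$ is odd, and at $G_{\ell_j/2}(p_2,p_4,\dots,p_{\ell_j})$ if $\ell_j$ is even.
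> - If no $\omega\in\Sigma_t$ has $\omega_i\in I_i$ for all $i\le j$, choose $\omega\in\Sigma_t$ with $\omega_i\in I_i$ for all $i<j$, and move the centre of $I_j$ to $\omega_j$.
>
> **(T4)** Choose $\hat\omega\in\Sigma_t$ with $\hat\omega_j\in I_j$ for all $j$. Until the next sampling instant, apply
> $$u=-\operatorname{sgn}\sum_{j=1}^q\gamma^j\operatorname{Re}H(\xi_j(t;\hat\omega)).$$

All selections follow a fixed rule, such as taking the lexicographically least point or the first rational in an enumeration.

For $q=0$ we take $\varepsilon=1$, $R=\infty$ and $F=1/\varepsilon_1$, and $\mathcal B$ is a single point. Since $\chi_\omega=s+1$, the conclusion of Lemma 2.4 then holds from every initial value.

*The complete controller.* For each structure, the interiors of the boxes $\mathcal B$ cover its set of frequency vectors. We keep a countable subcover, and list all resulting hypotheses so that each occurs infinitely often.

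The controller applies $u=\operatorname{sat}(v)$ until $|v|\ge1$ for the first time. It then runs the trials of the list one after another. The equations (2) are integrated throughout and define the funnel $\psi$.

## 3. Funnel recovery – main result

**Theorem 3.1.** Let $r\in\mathbb N$ and let $\Omega\subset(0,\infty)$ be a Borel set. The following are equivalent.

**(i)** $\Omega$ contains no uniformly perfect set.

**(ii)** For every choice of the parameters in (2), one controller recovers the funnel for all systems in $\mathcal P_r(\Omega)$, all initial states and all strictly feasible $(y_{\rm ref},d)$.

**(iii)** For $y_{\rm ref}=0$, one controller keeps $y$ bounded for all systems in $\mathcal P_r(\Omega)$, all initial states and all $d$ with $\|d\|_\infty<1$.

*Proof.* Clearly (ii) implies (iii). Steps 1–4 show that (i) implies (ii), using the controller of Section 2. Steps 5–7 show that (iii) implies (i).

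*Step 1: We show that correct intervals for the first $j$ modes make these modes decrease, whatever the remaining modes do.*

Let $\omega\in\Sigma_\infty$. Consider a time interval that starts at a sampling instant $t_1$, and on which (T4) is applied with $\omega_i\in I_i$ for all $i\le j$. Write $V_i=V_i(\cdot\,;\omega)$ and $H_i=H(\xi_i(\cdot\,;\omega))$, and put

$$\mathcal V_j=\sum_{i\le j}\gamma^i\int_0^{V_i}\varphi(\varepsilon s)\,\mathrm ds,\qquad \sigma_j=\sum_{i\le j}\gamma^i\operatorname{Re}H_i .$$

The $i$-th integral lies between $V_i-2/\varepsilon$ and $V_i$. In this step, $c$ and $K$ do not depend on $\gamma$ or $\varepsilon$.

For $T=\max\{V(\xi),1/\varepsilon\}$ and $\theta>0$ we have

$$|\xi_m'-\xi_m|\le\theta T^m\ \text{ for all }m\quad\Longrightarrow\quad|H(\xi')-H(\xi)|\le K\theta. \tag{9}$$

Since $H$ is bounded, it suffices to check this for small $\theta$. Dilate both vectors by $1/T$. If $\varepsilon T\le4$, use that the functions $\varphi(\tau V)h$, $1\le\tau\le4$, are uniformly Lipschitz on bounded sets. If $\varepsilon T>4$, the cutoff equals one at both points, and $h$ is smooth near $\{V=1\}$.

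Let $i\le j$ and $T=\max\{V_i,1/\varepsilon\}$ at a sampling instant. If $i$ is ambiguous, then $|\hat\omega_i-\omega_i|T\le\varepsilon$, because $V_i\le\Lambda^{\ell_i}$ and $\operatorname{diam}\mathcal B\le\varepsilon^2$. Otherwise $n_i=1$ or $\hat\omega_i=\omega_i=0$. In all cases, Lemma 2.3(a) and (9) give

$$H(\xi_i(t;\hat\omega))=H_i(t)+O(\varepsilon).$$

For $s\in[0,1]$ we also have $\xi_{i,m}(t+s)=e^{\mathrm i\omega_is}\xi_{i,m}(t)+O(T^{m-1})$. By (9),

$$H_i(t+s)=e^{\mathrm i\omega_is}H_i(t)+O(\varepsilon). \tag{10}$$

The modes $i>j$ contribute $O(\gamma^{j+1})$ to the sum in (T4). So that sum differs from $\sigma_j$ by $O(\varepsilon+\gamma^{j+1})$ throughout the sampling period. Since $\omega\in\Sigma_\infty$,

$$\sigma_j\,\chi_\omega(D)z\le\sigma_ju+(1-\delta)|\sigma_j|\le-\delta|\sigma_j|+K(\varepsilon+\gamma^{j+1}).$$

Lemma 2.2 now yields

$$\dot{\mathcal V}_j\le\sum_{i\le j}\gamma^i\big(c_0\delta|H_i|-c\,\varphi(\varepsilon V_i)\big)-\delta|\sigma_j|+K(\varepsilon+\gamma^{j+1}).$$

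Integrate over a unit interval. By (7) and (10), the term $-\delta|\sigma_j|$ absorbs the terms $|H_i|$ up to $O(\varepsilon)$. Also, $\varphi(\varepsilon V_i)$ changes by $O(\varepsilon)$. Hence

$$\mathcal V_j(t+1)-\mathcal V_j(t)\le-c\sum_{i\le j}\gamma^i\varphi(\varepsilon V_i(t))+K(\varepsilon+\gamma^{j+1}).$$

Choose $\gamma$ with $K\gamma\le c/4$, and then $\varepsilon$ with $K\varepsilon\le c\gamma^q/4$. If $\mathcal V_j(t)>2/\varepsilon$, then $V_i(t)>2/\varepsilon$ for some $i\le j$, and $\mathcal V_j$ drops by at least $c\gamma^j/2$. As $|\dot{\mathcal V}_j|\le K$, on the whole time interval

$$\mathcal V_j(t)\le\max\{\mathcal V_j(t_1),2/\varepsilon\}+2K. \tag{11}$$

If the time interval is unbounded, then for all large $t$

$$V_i(t)\le R_0:=2/\varepsilon+\gamma^{-q}(2/\varepsilon+2K),\qquad i\le j. \tag{12}$$

We choose $R$ so that $V_1,\dots,V_q\le R_0$ implies $\|Z\|\le R$ for every $\omega$ in the first box.

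*Step 2: We show that a trial which is never stopped achieves $\limsup\|Z\|\le\varepsilon_1$.*

In such a trial $\Sigma_\infty\ne\emptyset$ by compactness. By Lemma 2.4, it suffices to show that (T2) is triggered. Suppose it is not. We prove by induction on $j$ that $I_j$ is eventually constant.

Assume this for all $i<j$. For large $t$, the sets

$$\Sigma_t'=\{\omega\in\Sigma_t:\ \omega_i\in I_i\text{ for all }i<j\}$$

are nonempty, compact and decreasing. Let $\omega$ be a common point. It need not belong to the true plant. By (12), $V_i(t;\omega)\le R_0$ for $i<j$ and large $t$. If $j$ is not ambiguous there is nothing to prove, so let $j$ be ambiguous.

Suppose that $\ell_j\to\infty$. Let $t$ be the instant at which the level leaves a large value $\ell-1$. At the previous instant $V_j(\cdot\,;\omega)\le\Lambda^{\ell-1}$, so

$$V_j(t;\omega)\le\Lambda^{\ell-1}+K. \tag{13}$$

By Lemma 2.3(b) and $\Lambda=2K_1$,

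$$\Lambda^{\ell-1}<\max_{\Sigma_t}V_j(t;\cdot)\le K_1(1+V_j(t;\omega))\le\Lambda^\ell .$$

Thus the new level is $\ell$. The first estimate in Lemma 2.3(b) then gives $|p_\ell-\omega_j|\le(K_1^2\Lambda+1)\Lambda^{-\ell}$.

We claim that the interval assigned on entering level $\ell$ contains $\omega_j$ for infinitely many $\ell$. If $\mathrm i\omega_j$ is a multiple root of $a$, then $\omega_j\in\Omega$, and Lemma 2.1 provides infinitely many even $\ell$. Otherwise Lemma 2.3(c) shows that $\Lambda^{2\ell}|p_\ell-\omega_j|$ is bounded, and every large odd $\ell$ qualifies.

Take such a large $\ell$. Since $\omega\in\Sigma_t'$ and $\omega_j\in I_j$, the interval $I_j$ is not moved while the level equals $\ell$. So Step 1 applies up to the next change of level. By (11), (13) and the bounds on the earlier modes,

$$V_j(\cdot\,;\omega)\le\Lambda^{\ell-1}+K'$$

up to and including that instant, with $K'$ independent of $\ell$. For large $\ell$, Lemma 2.3(b) then gives $\max_{\Sigma_t}V_j(t;\cdot)\le\Lambda^\ell$ at that instant. So the level does not change, a contradiction.

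Hence $\ell_j$ is eventually constant. From then on, $I_j$ is moved only when it misses the $j$-th projection of $\Sigma_t'$, and all later centres lie in that projection. The centres are therefore separated by $\varepsilon\Lambda^{-\ell_j}/2$, so there are finitely many. This completes the induction.

By compactness, some $\omega\in\Sigma_\infty$ has all its coordinates in the final intervals. Now (12) with $j=q$ gives $\|Z(t)\|\le R$ for large $t$. So (T2) is triggered, contrary to our assumption.

*Step 3: We show that only finitely many trials are stopped.*

Factor $a=\chi_\omega a_0$, where $\chi_\omega$ contains the imaginary roots and $a_0$ is Hurwitz. If $a$ is Hurwitz, first multiply $a$ and $b$ by $s+1$ and use $q=0$. Let $\hat a,\hat b$ be Hurwitz with rational coefficients and with the degrees of $a_0,b$. By (3),

$$(a_0\hat b)(D)\,\chi_\omega(D)z=(\hat ab)(D)(u+w).$$

As $(\hat a,\hat b)\to(a_0,b)$, the stable proper transfer function $\hat ab/(a_0\hat b)$ tends to $1$ in the induced $L^\infty$ norm. By strict feasibility, we can thus choose $\hat a,\hat b$ and a rational $\delta>0$ with

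$$\limsup|\chi_\omega(D)z-u|<1-\delta .$$

Some listed hypothesis has this structure and a box containing $\omega$. A sufficiently late trial of it is never stopped. It occurs infinitely often in the list, and every trial lasts at least one time unit. This proves the claim.

*Step 4: We verify well-posedness and (R1)–(R3).*

Since $|u|\le1$, on each bounded time interval $x$ is bounded and $|\dot e_r|\le L$ for some $L$. Also $\psi>\beta/\alpha$. As $N$ is continuous and surjective, there is $\theta\in(|e_r(0)|/\psi^0,1)$ such that $N_\theta=|N(1/(1-\theta^2))|$ satisfies

$$\theta(N_\theta-\alpha)\beta/\alpha>L+1 .$$

Whenever $|e_r|=\theta\psi$, equation (2) gives $\theta\dot\psi\ge\theta\psi(N_\theta-\alpha)-1>L$. Hence $|e_r|\le\theta\psi$ on that interval. Then $\kappa(v)/|e_r|$ is bounded, so $\psi$ does not escape in finite time.

The switching instants do not accumulate, and between them the closed loop is a locally Lipschitz differential equation. So the controller is well posed and $|e_r|<\psi$ on $\mathbb R_{\ge0}$. Property (R1) holds by construction.

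If no trial is ever started, then $\kappa(v)=0$ and $\psi=\psi_{\rm des}$ throughout. Otherwise Steps 2 and 3 and (6) give $|e_r|\le\varepsilon_0$ for large $t$. The argument of $N$ then lies in $[1,4/3]$, so $|v|<1$, and $|e_r|<\psi_{\rm des}$. This proves (R3). In both cases $\psi$ and $e_r$ are bounded. Hence so are $e$, $y$ and $x$, which proves (R2).

*Step 5: We prepare the converse.*

Let $\Omega$ contain a uniformly perfect set. The set $E$ of its squares is also uniformly perfect, with some constant $c_E\le1$. Fix any controller and let $y_{\rm ref}=0$. For $\mu\in E$, consider

$$(D^2+\mu)^2z=u+d,\qquad y=(D+1)^{4-r}z. \tag{14}$$

For $r>4$, the second equation denotes a stable filter with zero initial state. These systems belong to $\mathcal P_r(\Omega)$, and the signals seen by the controller are determined by $z$ independently of $\mu$. From now on, $c,c_1,K$ depend only on $E$.

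For real $\mu$, put

$$\zeta_\mu=\ddot z+\mu z,\qquad d_\mu=(D^2+\mu)^2z-u,\qquad T_\mu=\max\{\langle z\rangle^{1/2},\langle\zeta_\mu\rangle\},$$

where $\langle f\rangle=(f^2+\dot f^2)^{1/2}$. Let $\mathcal E=\dot z^2-z\ddot z$ be the Teager energy (Kaiser, 1990). Direct computation gives, for all $\mu,\mu'$,

$$\ddot{\mathcal E}=\zeta_\mu^2-z(u+d_\mu),\qquad d_{\mu'}-d_\mu=(\mu'-\mu)\big(2\zeta_\mu+(\mu'-\mu)z\big). \tag{15}$$

We shall fix a large $\Gamma>2$, then a small $\delta\le1/4$, then a large $\varrho_0$. Put $\varrho_k=\Gamma^k\varrho_0$. We construct a closed-loop trajectory, times $t_k$ and points $\mu_k\in E$ such that the intervals $J_k=\{\mu:|\mu-\mu_k|\le1/(8\varrho_k)\}$ are nested and

$$T_{\mu_k}(t_k)=\varrho_k,\qquad \dot{\mathcal E}(t_k)\ge0,\qquad |d_\mu|\le1-\delta\ \text{ on }[0,t_k]\ \text{ for all }\mu\in J_k. \tag{16}$$

To start, take $t_0=0$, any $\mu_0\in E$, and $(z,\dot z,\ddot z,z^{(3)})(0)=\varrho_0^2\,(1,0,-\mu_0,0)$.

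*Step 6: We pass from $k$ to $k+1$ in (16).*

Write $\varrho=\varrho_k$. Choose $\mu'\in E$ with $c_E/(16\varrho)\le|\mu'-\mu_k|\le1/(16\varrho)$. At time $t_k$, either $\langle\zeta_{\mu_k}\rangle=\varrho$ or $\langle z\rangle=\varrho^2$. In the second case $\langle\zeta_{\mu'}-\zeta_{\mu_k}\rangle\ge c_E\varrho/16$. So we can choose $\mu_{k+1}\in\{\mu_k,\mu'\}$ such that $\zeta=\zeta_{\mu_{k+1}}$ satisfies

$$\langle\zeta\rangle(t_k)\ge c_E\varrho/32,\qquad T_{\mu_{k+1}}(t_k)\le2\varrho,\qquad J_{k+1}\subset J_k .$$

By (16), the trajectory so far is a closed-loop solution of (14) for $\mu_{k+1}$. We continue it with this plant until $T_{\mu_{k+1}}$ first equals $\Gamma\varrho$. By (15), during this stage $\Delta_\mu=d_\mu-d_{\mu_{k+1}}$ is a function of the state, with $|\Delta_\mu|\le1/2$ for $\mu\in J_{k+1}$.

We use a piecewise constant disturbance. The state is bounded during the stage. So we can fix a time grid on whose cells $z$ changes by at most $1/2$ and each $\Delta_\mu$ by at most $\delta$. At a grid point $s$, let $\sigma\in\{-1,1\}$ satisfy $\sigma z(s)\ge0$. Choose the constant value $d$ for the next cell by

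$$\min_{\mu\in J_{k+1}}\sigma\big(d+\Delta_\mu(s)\big)=-(1-2\delta).$$

All numbers $\sigma(d+\Delta_\mu(s))$ then lie in $[-(1-2\delta),2\delta]$. Hence $|d_\mu|\le1-\delta$ on the cell for all $\mu\in J_{k+1}$.

On the cell we have $\sigma z\ge|z|-1$. Insert the minimizing $\mu$ into (15) and use $|u|\le1$. This gives, whatever the controller does,

$$\ddot{\mathcal E}\ge\min_{\mu\in J_{k+1}}\zeta_\mu^2-3\delta|z|-1. \tag{17}$$

Next, $|\ddot\zeta+\mu_{k+1}\zeta|\le2$ and $\ddot z+\mu_{k+1}z=\zeta$. So the energy norm of $\zeta$ changes at rate at most $2$, and that of $z$ at rate at most $|\zeta|$. Consequently there are $c,K>0$ with

$$\langle\zeta\rangle\ge c\varrho,\qquad T_{\mu_{k+1}}\le K\varrho\qquad\text{on }[t_k,t_k+c\varrho].$$

We take $\Gamma>K$, so that this window belongs to the stage. On each of its unit subintervals, $\zeta$ differs by $O(1)$ from a free oscillation with amplitude of order $\varrho$. For large $\varrho_0$, the integral of $\zeta^2$ over the window is therefore at least $8c_1\varrho^3$, with $c_1>0$.

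On the window, $\zeta_\mu^2\ge\zeta^2/2-K^4\varrho^2/(64\Gamma^2)$ for all $\mu\in J_{k+1}$. We fix $\Gamma$ so large that

$$\int_{t_k}^{t_k+c\varrho}\min_{\mu\in J_{k+1}}\zeta_\mu^2\,\mathrm dt\ge3c_1\varrho^3. \tag{18}$$

Throughout the stage, $|z|\le\Gamma^2\varrho^2$ and $|\mathcal E|\le K_2\Gamma^4\varrho^4$, where $K_2$ depends only on $E$. Put $\Theta=c+3K_2\Gamma^4/c_1$, and choose $\delta$ and $\varrho_0$ with $3\delta\Gamma^2\Theta\le c_1$ and $\Theta\le c_1\varrho_0^2$. By (16)–(18), as long as the stage lasts,

$$\dot{\mathcal E}(t)\ge3c_1\varrho^3-(3\delta\Gamma^2\varrho^2+1)\Theta\varrho\ge c_1\varrho^3\qquad\text{for }t_k+c\varrho\le t\le t_k+\Theta\varrho .$$

If the stage lasted until $t_k+\Theta\varrho$, then $\mathcal E$ would grow by at least $3K_2\Gamma^4\varrho^4$, which is impossible. So it ends at some $t_{k+1}\in[t_k+c\varrho,t_k+\Theta\varrho]$, and $\dot{\mathcal E}(t_{k+1})\ge0$. This proves (16) for $k+1$.

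*Step 7: We identify one plant on which the controller fails.*

We have $t_k\to\infty$, and the intervals $J_k$ shrink to a point $\mu_\infty\in E$. By (16) and causality, the trajectory is a closed-loop solution of (14) for $\mu_\infty$, with disturbance $\|d_{\mu_\infty}\|_\infty\le1-\delta$. Its state is unbounded, since $T_{\mu_k}(t_k)\to\infty$. By detectability $y$ is unbounded, so (iii) fails. $\Box$

**Remark 3.2.** The disturbance is an arbitrary bounded measurable function. Statement (ii) therefore also covers bounded nonlinear terms $d(t)=g(t,x(t))$, along every solution on which strict feasibility holds.

The theorem determines what deterministic feedback can achieve, but it does not preserve the low complexity of (2). For general $\Omega$, the maps $G_k$ come from a determinacy theorem and are not explicit. For $\Omega=\emptyset$, structures with ambiguous modes can be omitted, and neither Lemma 2.1 nor (T3) is needed. We do not treat multivariable systems or unbounded nonlinearities.

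## 4. Examples

*Frequency sets.* Uniformly perfect sets are uncountable, so every countable $\Omega$ satisfies (i). Taking $\Omega=\emptyset$ gives one controller for all plants in Definition 1.1 whose nonzero imaginary poles are simple. The only information it has about the plant is $r$.

Condition (i) fails for every nondegenerate interval. It also fails for the middle-third Cantor set in $[1,2]$, which has measure zero.

On the other hand, consider the Borel set

$$\Omega_*=\Big\{\omega>0:\ \liminf_{k\to\infty}\operatorname{dist}(m^k\omega,\mathbb Z)=0\ \text{ for every integer }m\ge2\Big\}.$$

It contains all positive absolutely normal numbers, so it has full measure. It nevertheless satisfies (i).

To see this, let $E$ be uniformly perfect with constant $c$, and take an integer $m\ge8/c$. For large $k$ and $\omega_k\in E$, there is $\omega'\in E$ with $c/2\le m^k|\omega'-\omega_k|\le1/2$. One of these two points, which we call $\omega_{k+1}$, satisfies $\operatorname{dist}(m^k\omega_{k+1},\mathbb Z)\ge c/4$. The limit $\omega\in E$ of this sequence has $|\omega-\omega_{k+1}|\le m^{-k-1}$. Thus $\operatorname{dist}(m^k\omega,\mathbb Z)\ge c/8$ for all large $k$, and $\omega\notin\Omega_*$.

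So, after one null set of frequencies is excluded, a single deterministic controller handles any number of imaginary poles of any multiplicities.

*The mass-on-car system.* With the parameters used by Berger (2025), this benchmark has the transfer function

$$\frac{s+2}{s^2(4s^2+5s+10)}$$

and belongs to $\mathcal P_3(\emptyset)$. For $y_{\rm ref}(t)=\frac12\cos t$, the input $u_{\rm ref}$ has amplitude $\frac12\sqrt{61/5}<1.75$. After rescaling the input, Theorem 3.1 gives funnel recovery from every initial state for every saturation level above this amplitude. The simulation in that paper uses the level $8$ and starts at rest.

*Controller (2) alone does not suffice.* Let $r=1$, $y_{\rm ref}=0$, $\theta=e/\psi$ and $n(\theta)=N(1/(1-\theta^2))$. Choose $\theta_1\in(0,1)$ with $|n(\theta_1)|>2\alpha$. Let $\theta_0$ be the largest point of $[0,\theta_1)$ with $|n|=\alpha/2$, or $0$ if there is none.

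On $(\theta_0,\theta_1]$ the function $n$ has constant sign. Consider the plant $\dot y=\pm u$ with this sign. For $\theta\in(\theta_0,\theta_1)$ and large $e$, the input saturates and

$$\dot e=1,\qquad \dot\theta/\theta=\alpha-|n(\theta)|+(2-\beta\theta)/e .$$

If $\theta(0)\in(\theta_0,\theta_1)$ and $\psi^0$ is large, then $\theta$ stays in this interval and $e(t)=e(0)+t$. Hence $\psi$ and $v$ diverge. In particular, the boundedness of $v$ asserted in Berger (2025, Thm. 3.1(ii)) needs an additional assumption, such as boundedness of $\psi$.

## References

Badziahin, D., Harrap, S., Nesharim, E., and Simmons, D. (2018). Schmidt games and Cantor winning sets. arXiv:1804.06499.

Berger, T. (2024). Input-constrained funnel control of nonlinear systems. *IEEE Trans. Autom. Control*, 69. arXiv:2202.05494.

Berger, T. (2025). An improved input-constrained funnel controller for nonlinear systems. arXiv:2506.18417.

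Chaoui, F.Z., Giri, F., and M'Saad, M. (2001). Adaptive control of input-constrained type-1 plants: stabilization and tracking. *Automatica*, 37.

Dong, Y., Guo, Z., and Berger, T. (2026). Prescribed-performance tracking under limited and degraded actuation. arXiv:2611.40837.

Hopfe, N., Ilchmann, A., and Ryan, E.P. (2010). Funnel control with saturation: linear MIMO systems. *IEEE Trans. Autom. Control*, 55.

Kaiser, J.F. (1990). On a simple algorithm to calculate the "energy" of a signal. *Proc. IEEE ICASSP*.

Kárason, S.P. and Annaswamy, A.M. (1994). Adaptive control in the presence of input constraints. *IEEE Trans. Autom. Control*, 39.

Korobov, V.I. (1979). A general approach to the solution of the bounded control synthesis problem in a controllability problem. *Mat. Sbornik*, 109.

Mårtensson, B. (1985). The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization. *Systems Control Lett.*, 6.

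Martin, D.A. (1975). Borel determinacy. *Ann. of Math.*, 102.

McMullen, C.T. (2010). Winning sets, quasiconformal maps and Diophantine approximation. *Geom. Funct. Anal.*, 20.

Miller, D.E. and Davison, E.J. (1993). An adaptive tracking problem with a control input constraint. *Automatica*, 29.

Ni, J., Huang, X., Rovithakis, G.A., and Yan, Y. (2026). Low-complexity control under input saturation and performance constraints: a bidirectional modification scheme. arXiv:2609.00827.

Saberi, A., Lin, Z., and Teel, A.R. (1996). Control of linear systems with saturating actuators. *IEEE Trans. Autom. Control*, 41.

Safonov, M.G. and Tsao, T.-C. (1997). The unfalsified control concept and learning. *IEEE Trans. Autom. Control*, 42.

Suárez, D.A. and Lozano, R. (2001). Adaptive control of linear systems with poles in the closed LHP with constrained inputs. In *Adaptive Control of Nonsmooth Dynamic Systems*. Springer.

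Sussmann, H.J., Sontag, E.D., and Yang, Y. (1994). A general result on the stabilization of linear systems using bounded controls. *IEEE Trans. Autom. Control*, 39.

Trakas, P.S. and Bechlioulis, C.P. (2024). Adaptive performance control for input constrained MIMO nonlinear systems. *IEEE Trans. Syst. Man Cybern. Syst.*, 54.

Xie, L.-L. and Guo, L. (2000). How much uncertainty can be dealt with by feedback? *IEEE Trans. Autom. Control*, 45.

Zhou, B., Duan, G., and Lin, Z. (2008). A parametric Lyapunov equation approach to the design of low gain feedback. *IEEE Trans. Autom. Control*, 53.
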